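# A Short Proof of the Median Bounds for Blind Noise Power Estimation with Bernoulli Complex Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that observes a sparse signal in complex Gaussian noise can estimate the noise power without pilots from the median of the squared magnitudes. For a Bernoulli complex Gaussian (BCG) signal with activity rate at most $(e^2-2)/(2e^2-2)\approx0.421$, Gallyas-Sanhueza and Studer bounded the true noise power on both sides in terms of the large-dimension limit of this estimate. We give a short, self-contained proof of their theorem. The two bounds that involve the signal-to-noise ratio (SNR) follow together by averaging one chain of elementary scalar inequalities. Because the chain holds on the whole positive axis, the concavity analysis of the original proof is not needed. The proof gives these two bounds for BCG signals of any activity rate, and the remaining bound for any activity rate below $1/2$.

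## I. Introduction

Denoising a channel estimate usually requires the noise power. If the channel vector is sparse, then most of its observed entries contain only noise, and a robust statistic can reveal the noise level. Gallyas-Sanhueza and Studer [1], [2] use the sample median of the squared magnitudes, divided by $\log(2)$. Their main result [1, Thm. 1] controls the asymptotic bias of this estimator under a BCG prior. This paper simplifies the proof of that result.

### A. Prior Art in Bounding the Median

Median-based noise estimation is well established in real-valued wavelet denoising [3]. The complex-valued estimator of [1], [2] also serves as a baseline for the recent sorting-based method of [4].

The only proof of the full theorem known to us is the one shared by [1] and [2]. It consists of three separate bounds on the median of a mixture of two exponential distributions. The first [1, Lem. 3] discards one mixture component, and the third [1, Lem. 5] applies Jensen's inequality to the exponential function.

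Most of the work lies in the second bound [1, Lem. 4], which applies Jensen's inequality to $e^{-1/r}$. This function is concave only for $r\ge1/2$, so one must first show that the median is at most twice the noise power. Guaranteeing this for every SNR leads to the following condition on the activity rate $p$:

$$
p\le p^{\max}\triangleq\frac{e^2-2}{2e^2-2}.\tag{1}
$$

The second bound can also be deduced from reliability theory. Mixtures of exponential distributions have a decreasing hazard rate [5], and a random variable $Z$ with this property and finite mean satisfies $\Pr[Z>z]\le e^{-z/\mathbb E[Z]}$ for $0\le z\le\mathbb E[Z]$; see [6] and [7, Ch. 2]. Its median is therefore at most $\log(2)\,\mathbb E[Z]$. Thus, the validity of the second bound without (1) is a consequence of classical results, and we do not claim it as a new inequality. That route, however, needs both a closure theorem and a comparison theorem, and it supplies only one of the three bounds. We use neither theorem.

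### B. Contributions

We derive both SNR-dependent bounds by taking a single expectation of the pointwise inequalities (9). These use only $e^x\ge1+x$ and the weighted arithmetic-geometric mean (AM-GM) inequality for two numbers. No concavity region, preliminary bound on the median, or worst case over the SNR has to be determined. We obtain [1, Thm. 1] with the same constants and without condition (1). We also correct the base of a logarithm in the accompanying error bound [1, Cor. 1].

Replacing Jensen's inequality by a tangent line is a standard device, and the first inequality in (9) is the tangent-line form of the argument for [1, Lem. 5]. For the SNR-independent bound, we keep the one-step argument of [1, Lem. 3] and give it in full. The simplification consists in replacing the proof of [1, Lem. 4] by the rest of the chain (9).

### C. Notation

We write $\log$ for the natural logarithm, $\mathbb E[\cdot]$ for expectation, and $\mathcal{CN}(0,v)$ for the circularly-symmetric complex Gaussian distribution of variance $v$. For a vector $\mathbf y$, the vector $|\mathbf y|^2$ has entries $|y_d|^2$. The sample median $\overline{\mathsf m}(\mathbf z)$ of $\mathbf z\in\mathbb R^D$ is the average of the entries of ranks $\lfloor(D+1)/2\rfloor$ and $\lceil(D+1)/2\rceil$.

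## II. The Blind Noise Power Estimator

The following model and estimator are those of [1].

**System Model 1.** *The receiver observes $\mathbf y=\mathbf s+\mathbf n\in\mathbb C^D$. The noise $\mathbf n$ has i.i.d. $\mathcal{CN}(0,N_0)$ entries with $N_0>0$. The signal $\mathbf s$ is independent of $\mathbf n$ and has average power $E_s\ge0$ per entry. We set $\mathit{SNR}\triangleq E_s/N_0$.*

**Estimator 1** (Average Noise Power). *The blind estimate of $N_0$ is*

$$
\widehat N_0\triangleq\frac{\overline{\mathsf m}(|\mathbf y|^2)}{\log(2)}.\tag{2}
$$

## III. Theory

We recall why the sample median converges, describe the signal prior, and then state the bounds.

### A. Convergence of the Sample Median

The next fact is standard. We prove it for completeness.

**Lemma 1.** *Let $z_1,z_2,\ldots$ be i.i.d. copies of a positive random variable $Z$ whose distribution function is continuous and strictly increasing on $[0,\infty)$. Let $\mathsf m_Z>0$ be its median, defined by $\Pr[Z>\mathsf m_Z]=1/2$. Then $\overline{\mathsf m}(z_1,\ldots,z_D)\to\mathsf m_Z$ almost surely as $D\to\infty$.*

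*Proof.* Fix $\delta>0$. Each of the tails $\{Z\le\mathsf m_Z-\delta\}$ and $\{Z\ge\mathsf m_Z+\delta\}$ has probability below $1/2$. By the strong law of large numbers, almost surely each tail contains fewer than $D/2$ of the first $D$ samples for all large $D$. The middle-ranked samples then lie within $\delta$ of $\mathsf m_Z$. Apply this with $\delta=1,1/2,1/3,\ldots$ ∎

### B. Statistical Model

**Definition 1** (Noisy BCG Random Vector). *The observation in System Model 1 is a noisy BCG random vector with activity rate $p\in(0,1]$ if the entries of $\mathbf s$ are i.i.d., each being zero with probability $1-p$ and drawn from $\mathcal{CN}(0,E_s/p)$ otherwise.*

Equivalently, each entry of $\mathbf y$ is generated independently by drawing a variance

$$
V=\begin{cases}N_0&\text{with probability }1-p,\\ N_0+E_s/p&\text{with probability }p,\end{cases}
$$

and then a sample from $\mathcal{CN}(0,V)$. Given $V$, the squared magnitude $Z$ of this sample is exponential with mean $V$. Hence,

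$$
\Pr[Z>z]=\mathbb E\big[e^{-z/V}\big],\qquad z\ge0.\tag{3}
$$

This function decreases continuously and strictly from $1$ to $0$, so Lemma 1 applies to the entries of $|\mathbf y|^2$.

### C. Analysis of Estimator 1

Let $c(p)\triangleq\log\big(\frac{2-2p}{1-2p}\big)$ for $p<1/2$, and let $c(p)\triangleq+\infty$ otherwise. Appendix A proves the following theorem.

**Theorem 1.** *For a noisy BCG random vector with any activity rate $p\in(0,1]$, set*

$$
\mathit{LB}\triangleq\frac{\mathsf m_Z}{\min\{c(p),\ \log(2)(1+\mathit{SNR})\}},\tag{4}
$$

$$
\mathit{UB}\triangleq\frac{\mathsf m_Z}{\log(2)}\left(1-p+\frac{p^2}{p+\mathit{SNR}}\right).\tag{5}
$$

*Then*

$$
\mathit{LB}\le N_0\le\mathit{UB}\le\frac{\mathsf m_Z}{\log(2)}=\lim_{D\to\infty}\widehat N_0,\tag{6}
$$

*where the limit holds almost surely, and hence in probability.*

Since $p^{\max}<1/2$, this statement contains [1, Thm. 1]. Appendix B converts it into bounds on the relative error.

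**Corollary 1.** *In the setting of Theorem 1, assume $p<1/2$ and $\mathit{SNR}>0$. The almost sure limit $\varepsilon_\infty$ of $|\widehat N_0-N_0|/N_0$ satisfies*

$$
\frac{1}{1/\mathit{SNR}+1/p-1}\le\varepsilon_\infty\le\min\left\{\log_2\!\left(\frac{1-p}{1-2p}\right),\ \mathit{SNR}\right\}.\tag{7}
$$

*For fixed $p$, the error $\varepsilon_\infty$ tends to $\log_2\big(\frac{1-p}{1-2p}\big)$ as $\mathit{SNR}\to\infty$.*

**Remark 1.** The arXiv version of [1, Cor. 1] has a natural logarithm in place of $\log_2$. By the last assertion of Corollary 1, that upper bound fails at high SNR. Its lower bound has $+1$ in place of $-1$, which is valid but weaker. Neither point affects [1, Thm. 1].

## IV. Conclusions

Under the BCG prior, the limit of the median-based noise estimate lies between the harmonic and arithmetic means of the random variance $V$. These are the two SNR-dependent bounds of Gallyas-Sanhueza and Studer, and both follow from one pointwise chain of inequalities. The threshold $p^{\max}\approx0.421$ plays no role. Sparsity is needed only for the SNR-independent bound, which requires $p<1/2$.

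## Appendix A: Proof of Theorem 1

### A. Prerequisites

Put $a\triangleq\log(2)\in(0,1)$ and $\mu\triangleq\mathsf m_Z/a$. The definition of $V$ gives

$$
\mathbb E[V]=N_0(1+\mathit{SNR}),\qquad \mathbb E\!\left[\frac{N_0}{V}\right]=1-p+\frac{p^2}{p+\mathit{SNR}}.\tag{8}
$$

For every $t>0$,

$$
1+a(1-t)\ \le\ e^{a(1-t)}\ \le\ t^{-a}\ \le\ 1+a\left(\frac1t-1\right).\tag{9}
$$

The first inequality is $1+x\le e^x$. The second is $e^{t-1}\ge t$ raised to the power $-a$. The third is AM-GM for the numbers $1/t$ and $1$ with weights $a$ and $1-a$.

### B. Bounds on the Median

Set $t=\mu/V$ in (9) and take expectations. By (3), the second member has mean $2\,\mathbb E[e^{-\mathsf m_Z/V}]=1$. The two outer members therefore give

$$
1-\mu\,\mathbb E[1/V]\ \le\ 0\ \le\ \mathbb E[V]/\mu-1,
$$

that is,

$$
\frac{1}{\mathbb E[1/V]}\le\mu\le\mathbb E[V].\tag{10}
$$

Next, keeping only the noise component of the mixture gives

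$$
\frac12=\mathbb E\big[1-e^{-\mathsf m_Z/V}\big]\ge(1-p)\big(1-e^{-\mathsf m_Z/N_0}\big).\tag{11}
$$

For $p<1/2$, this rearranges to $\mathsf m_Z\le N_0\,c(p)$. For $p\ge1/2$, the same bound is trivial.

### C. Combining the Results

By (8), the right inequality in (10) reads $\mathsf m_Z\le N_0\log(2)(1+\mathit{SNR})$. Together with $\mathsf m_Z\le N_0\,c(p)$, this is $\mathit{LB}\le N_0$. The left inequality in (10), identity (8), and $V\ge N_0$ give, in that order,

$$
N_0\le\mu\,\mathbb E[N_0/V]=\mathit{UB}\le\mu.
$$

Finally, $\widehat N_0\to\mu$ almost surely by (2) and Lemma 1. ∎

**Remark 2.** With $r=1/(at)$, the upper bound in (9) becomes $e^{-1/r}\le\frac12+\frac{a^2}{2}\big(r-\frac1a\big)$ for all $r>0$. Thus, although $e^{-1/r}$ is not concave on the whole positive axis, its entire graph lies below the tangent at the point where it equals $1/2$. The median involves only this tangent, which explains why (1) is unnecessary.

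## Appendix B: Proof of Corollary 1

Theorem 1 gives $\varepsilon_\infty=\mu/N_0-1$. With $h\triangleq1/\mathit{SNR}+1/p>1$, definition (5) becomes $\mathit{UB}=\mu(1-1/h)$. Hence $N_0\le\mathit{UB}$ implies $\varepsilon_\infty\ge1/(h-1)$.

Likewise, $\mathit{LB}\le N_0$ implies $\varepsilon_\infty\le\min\{c(p)/a-1,\ \mathit{SNR}\}$. Since $c(p)/a-1=\log_2\big(\frac{1-p}{1-2p}\big)$, we obtain (7).

For the last assertion, the term discarded in (11) satisfies

$$
0\le p\left(1-e^{-\mathsf m_Z/(N_0+E_s/p)}\right)\le\frac{p\,\mathsf m_Z}{N_0+E_s/p}\le\frac{p\,c(p)}{1+\mathit{SNR}/p},
$$

so it vanishes as $\mathit{SNR}\to\infty$. Consequently $(1-p)(1-e^{-\mathsf m_Z/N_0})\to1/2$. This means that $\mathsf m_Z/N_0\to c(p)$, and therefore $\varepsilon_\infty\to c(p)/a-1$. ∎
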